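# The complexity of equality between the sexes in stable matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stable matchings in which men and women fare equally according to some statistic of their ranks. The largest ranks can be equalised in polynomial time (a *regret-equal* stable matching), whereas equalising the total ranks (a *sex-equal* stable matching) is NP-hard.

Firstly, we classify all anonymous, monotone, replication-invariant statistics whose values can be compared in polynomial time. Equality is decidable in polynomial time if the statistic is determined by the best and worst ranks whenever these differ by at least two. In every other case it is NP-complete, even for preference lists of bounded length.

Secondly, we find a sex-equal stable matching in $2^{O(\sqrt{m\log m})}$ time and polynomial space, where $m$ is the total length of the lists.

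Thirdly, assume that for no $\gamma>0$ does 3-SAT with $N$ clauses have a randomised $2^{O(N^{1-\gamma})}$-time algorithm. Then the exponent $1/2$ is optimal, and none of the NP-complete statistics admits a smaller one. Under the same assumption, a *balanced* stable matching cannot be found in $2^{O(m^{1-\varepsilon})}$ time for any $\varepsilon>0$. These bounds rest on a randomised reduction of almost linear size from 3-SAT to partially ordered knapsack with unary weights.

## 1 Introduction

### 1.1 Background

In the *Stable Marriage problem with Incomplete lists* (SMI) there is a set $U$ of men and a set $W$ of women, and every agent strictly orders some agents of the other sex. We take acceptability to be mutual and write $m$ for the total length of the lists. An acceptable pair *blocks* a matching if each of its members is unmatched or prefers the other to their partner. A matching with no such pair is *stable*, and one always exists [9]. All stable matchings cover the same agents [12], so, as in [5], we assume that they cover all $n$ men and all $n$ women.

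An agent's *rank* in a stable matching $M$ is the position of their partner on their list. The men's *cost* $c_U(M)$ is the sum of their ranks, and their *degree* $d_U(M)$ is the largest of their ranks. The quantities $c_W(M)$ and $d_W(M)$ are defined likewise for the women.

Cooper and Manlove [5] arranged six fairness criteria in a table. Each side is measured by cost or by degree, and one minimises the maximum, the absolute difference or the sum of the two measurements.

- With degree, these are the *minimum regret* [11], *regret-equal* [5] and *min-regret sum* [5] stable matchings. All three can be found in polynomial time.
- With cost, they are the *balanced*, *sex-equal* and *egalitarian* stable matchings. The first two are NP-hard to find [7, 18], and the third can be found in polynomial time [14].

McDermid and Irving [22] proved that the sex-equal problem stays NP-hard for lists of length at most 3. They also gave exponential algorithms for the case in which the men's lists have bounded length. In general, the stable matchings can be enumerated in $2^{O(n)}$ time [11, 17]. We know of no earlier bound of the form $2^{O(m^{1-\varepsilon})}$ for the sex-equal problem, even for lists of length 3.

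Cost and degree are only two of many possible measurements. The *profile* of a side is the list of its ranks. A *statistic* is a real-valued function $f$ on non-empty finite lists of positive integers with the following properties.

- *Anonymity:* reordering the entries does not change $f$.
- *Monotonicity:* increasing an entry does not decrease $f$.
- *Replication invariance:* repeating every entry the same number of times does not change $f$.

We also require that the values of $f$ on two profiles of equal length can be compared in polynomial time. No continuity or convexity is assumed. Examples are the degree, the mean (equivalent to cost), the median and every other quantile, the geometric mean, and the mean of the worst-off tenth.

Write $f_U(M)$ and $f_W(M)$ for the values of $f$ on the two sides. A stable matching is *$f$-equal* if it minimises $|f_U-f_W|$, and *$f$-balanced* if it minimises $\max\{f_U,f_W\}$. We call $f$ *extremal* if, for all $a$ and $b\ge a+2$, it is constant on the profiles with smallest entry $a$ and largest entry $b$.

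### 1.2 Motivation

Regret-equality was proposed in [5] so that a matching scheme could treat its two sides equally without solving an NP-hard problem. Its drawback is that it looks at one agent on each side. An administrator might prefer to equalise the median rank or the 90th percentile. It is therefore natural to ask whether any tractable notion of equality lies between degree and cost.

If none does, the next question is how hard the alternatives are. In the experiments of [5], balanced and sex-equal stable matchings are almost indistinguishable, and NP-hardness does not separate them either. We separate them under the following assumption.

**Hypothesis 1.** *There is no $\gamma>0$ for which a bounded-error randomised algorithm decides 3-SAT on formulas with $N$ clauses in $2^{O(N^{1-\gamma})}$ time.*

This is the randomised, clause-counting form of the Almost-Exponential Time Hypothesis in the revised version of [21]. We do not assume the Exponential Time Hypothesis itself, which that paper reports to have been refuted.

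### 1.3 Contribution

The results are collected in Table 1. The *exponent* of a problem is the infimum of those $\alpha$ for which it can be solved in $2^{O(m^\alpha)}$ time.

| Minimising | Every extremal statistic | Cost | Every non-extremal statistic |
|---|---|---|---|
| the maximum | polynomial \* | NP-hard [7]; exponent $1$ \* | NP-hard \*; exponent $\ge 1/2$ \* |
| the absolute difference | polynomial \* | NP-hard [18]; exponent $1/2$ \* | NP-hard \*; exponent $\ge 1/2$ \* |
| the sum | polynomial \* | polynomial [14] | not classified |

*Table 1. Results of this paper are marked \*. Lower bounds on exponents assume Hypothesis 1. The first column was known for degree [5, 11].*

Thus, unless P = NP, the statistics that can be equalised in polynomial time are exactly the extremal ones. Under Hypothesis 1 no statistic has exponent strictly between $0$ and $1/2$, and sex-equality attains $1/2$. Under the same hypothesis, equalising the products of the ranks has exponent $1$.

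The lower bounds on exponents need the main new construction. The usual hardness proof for knapsack with precedence constraints starts from Clique [16], and so has quadratic size. For the related problem of bisecting a sparse graph, strong lower bounds have been taken as a separate hypothesis [3]. We obtain almost linear size by reading a truth assignment through pairwise independent queries to a code. A parity test can then be replaced by a convex function, which precedence constraints can express. The error this introduces depends only on the size of the chosen set.

Several ingredients come from earlier work.

- Feige [8] and Khot [19] used random-like constraints to prove hardness for problems with a cardinality constraint, the latter by means of polynomial codes. We use low-degree extensions [1], decoding along quadratic curves [10], and a threshold gadget like that of Ishikawa [15].
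- Our branching rule adapts the algorithm of Brakensiek, Gopi and Guruswami [4] for 2-SAT with a modular constraint. We replace residues by a moving window of integers.
- Künnemann and Marx [20] find a closed set of weight $t$ among $r$ elements in $O(r^{4\sqrt t})$ time for each fixed $t$, also by separating heavy and light elements. Here $t$ grows with the input, so the full dependence on $t$ matters.
- The realisation of a poset by preference lists follows Irving and Leather [13] and McDermid and Irving [22]. Our treatment of rank intervals is like that of Sheng and Yokoi [23].

### 1.4 Structure of the paper

Section 2 recalls the facts we need about rotations. Sections 3 and 4 give the algorithms for extremal statistics and for sex-equality. Section 5 states the lower bounds, and Section 6 lists open problems. All proofs are in Appendices A–D.

## 2 Structure of stable matchings

A subset of a poset or acyclic digraph is *closed* if it contains all predecessors of its members. We write ${\downarrow}X$ for the set $X$ together with everything below it, and ${\uparrow}X$ for $X$ together with everything above it. Weights are extended to sets by summation. We use the following standard facts [12, 13].

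**(F1)** The *rotation poset* can be computed in polynomial time. Its closed subsets $S$ correspond bijectively to the stable matchings. The matching for $S$ is obtained from the man-optimal stable matching $M_0$ by eliminating the rotations in $S$.

**(F2)** A rotation moves each of its men from one specified partner to a specified worse one, and each of its women from one specified partner to a specified better one. The rotations that move a given agent form a chain.

**(F3)** If two agents are partners in a stable matching $M$ but not in a stable matching $M'$, then one of them prefers $M$ and the other prefers $M'$.

## 3 Algorithm for extremal statistics in SMI

Algorithm EXT tries every choice of a best-off man, a worst-off man, a best-off woman and a worst-off woman, together with their ranks. There are $O(m^4)$ choices. The stable matchings consistent with a choice form its *class*.

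For each non-empty class, the algorithm computes the member $M$ that is best for the men and the member $M'$ that is worst for them. If the extreme ranks differ by at least two on both sides, it outputs $M$.

Otherwise it splits $M\mathbin{\triangle}M'$ into alternating cycles. By dynamic programming, it outputs one matching for each pair $(c_U,c_W)$ that can be obtained by switching some of these cycles in $M$.

**Theorem 2.** *Algorithm EXT outputs a list of stable matchings in polynomial time. For every extremal statistic $f$, each pair $(f_U,f_W)$ attained by a stable matching is attained by a matching on the list. In particular, the list contains optimal matchings for all three rows of Table 1.*

The proof is in Appendix A.

## 4 Algorithm to find a sex-equal stable matching in SMI

### 4.1 Description of the algorithm

Give each rotation $\rho$ the weight $\omega(\rho)$ by which its elimination increases $c_U-c_W$. By (F2), this is a well-defined positive integer. Every agent moves along their list in one direction, so the weights sum to at most $m$. A sex-equal stable matching corresponds to a closed set whose weight is nearest to $c_W(M_0)-c_U(M_0)$. It therefore suffices to find a closed set of each attainable weight.

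The subroutine WINDOW searches a poset $Q$, with weights in $\{1,\dots,B\}$, for a closed set of weight $t$. It carries a budget $k$ and a *window* $J$ of $2B$ consecutive integers containing $0$. Each step has a *free* branch and a *paid* branch. A paid branch uses one unit of budget and shifts the window. The choice between a minimal and a maximal element keeps $0$ inside the window.

```
WINDOW(Q, t, J, k)
 1  if k = 0 then return FAIL
 2  if Q is empty then return ∅ if t = 0, and FAIL otherwise
 3  if B ∈ J then
 4      x ← a minimal element of Q
 5      S ← WINDOW(Q \ {x}, t − ω(x), J, k)               // free: take x
 6      if S ≠ FAIL then return S ∪ {x}
 7      return WINDOW(Q \ ↑x, t, J − ω(x), k − 1)         // paid: omit x
 8  else
 9      y ← a maximal element of Q
10      S ← WINDOW(Q \ {y}, t, J, k)                      // free: omit y
11      if S ≠ FAIL then return S
12      S ← WINDOW(Q \ ↓y, t − ω(↓y), J + ω(y), k − 1)    // paid: take y
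13      if S ≠ FAIL then return S ∪ ↓y else return FAIL
```

Algorithm EXACT takes a poset with positive integer weights of total $\Omega\ge2$. It sets $B=\lceil\sqrt{\Omega/\log_2\Omega}\,\rceil$ and lets $H$ be the set of elements of weight greater than $B$.

For each $Z\subseteq H$ such that ${\downarrow}Z$ and ${\uparrow}(H\setminus Z)$ are disjoint, it deletes both of these sets. It then runs WINDOW on the remaining poset for each $t\in\{0,\dots,\Omega\}$, with $J=\{0,\dots,2B-1\}$ and $k=2B$. It adds ${\downarrow}Z$ to each set returned and keeps one set of each total weight.

### 4.2 Correctness proof and time complexity

The following results are proved in Appendix B.

**Theorem 3.** *Given a poset $Q$ with non-negative integer weights of total $\Omega\ge2$, one can find a closed set of every attainable weight in $2^{O(\sqrt{\Omega\log\Omega})}\,|Q|^{O(1)}$ time, using space polynomial in $|Q|+\Omega$.*

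**Theorem 4.** *A sex-equal stable matching in an instance of SMI can be found in $2^{O(\sqrt{m\log m})}$ time and polynomial space.*

If the men's lists have bounded length, as in [22], the time is $2^{O(\sqrt{n\log n})}$. More generally, the bound improves on enumeration whenever $m=o(n^2/\log n)$.

## 5 Lower bounds

### 5.1 A reduction of almost linear size

A *knapsack instance* consists of an acyclic digraph $D$ and non-negative integers $k$ and $\tau$. Each node $x$ has a non-negative integer *size* $\sigma(x)$ and *profit* $\pi(x)$, not both zero.

- It is a *yes-instance* if some closed set $S$ has $\sigma(S)=k$ and $\pi(S)=\tau$.
- It is a *no-instance* if no closed set $S$ has $\sigma(S)\le k$ and $\pi(S)\ge\tau$.

Its *volume* is $\Sigma=\sigma(D)+\pi(D)$. We write $\Delta\ge1$ for a bound on the number of arcs at any node.

**Theorem 5.** *For every $\varepsilon>0$, a randomised polynomial-time algorithm maps a 3-CNF formula with $N$ clauses to a knapsack instance with $\Sigma=O(N^{1+\varepsilon})$ and $\Delta=O(N^{\varepsilon})$. With probability $1-o(1)$, a satisfiable formula gives a yes-instance and an unsatisfiable formula gives a no-instance.*

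The proof is in Appendix C.

### 5.2 Consequences for fair stable matchings

The next three theorems are proved in Appendix D.

**Theorem 6.** *Let $f$ be a statistic that is not extremal. There is a constant $\ell$ such that the following hold for lists of length at most $\ell$.*

1. *Deciding whether some stable matching has $f_U=f_W$ is NP-complete, and finding an $f$-balanced stable matching is NP-hard.*
2. *Under Hypothesis 1, neither problem can be solved in $2^{O(m^{1/2-\varepsilon})}$ time for any $\varepsilon>0$.*

**Theorem 7.** *Assume Hypothesis 1 and let $\varepsilon>0$. Even for lists of length at most 3, a sex-equal stable matching cannot be found in $2^{O(m^{1/2-\varepsilon})}$ time, and a balanced stable matching cannot be found in $2^{O(m^{1-\varepsilon})}$ time.*

The last theorem shows which sums of scores share the behaviour of cost.

**Theorem 8.** *Let $\varphi$ be a non-decreasing real function on the positive integers with $\varphi(1)=0$. Consider deciding whether some stable matching gives both sides the same sum of $\varphi(\mathrm{rank})$.*

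1. *If all ratios of non-zero values of $\varphi$ are rational, then for every fixed bound on list length the problem can be solved in $2^{O(\sqrt{m\log m})}$ time.*
2. *Otherwise, under Hypothesis 1, there is a fixed bound on list length for which it cannot be solved in $2^{O(m^{1-\varepsilon})}$ time for any $\varepsilon>0$.*

The second case includes $\varphi=\log$, which compares the products of the ranks.

## 6 Future work

We have classified the first two rows of Table 1 into polynomial and NP-hard cases. The third row must have a different answer, because the egalitarian problem is tractable.

Under Hypothesis 1 we have found equality problems with exponents $0$, $1/2$ and $1$. We do not know whether some statistic has an exponent strictly between $1/2$ and $1$. We also leave open whether the logarithm in Theorem 4 can be removed, and whether Theorem 5 can be made deterministic.

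## References

1. L. Babai, L. Fortnow, L.A. Levin and M. Szegedy. Checking computations in polylogarithmic time. *Proceedings of STOC*, 1991.
2. E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.
3. I. Bliznets, M. Cygan, P. Komosa, L. Mach and M. Pilipczuk. Lower bounds for the parameterized complexity of Minimum Fill-in and other completion problems. arXiv:1508.05282.
4. J. Brakensiek, S. Gopi and V. Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. arXiv:1902.04740.
5. F. Cooper and D. Manlove. Algorithms for new types of fair stable matchings. *Proceedings of SEA*, 2020. arXiv:2001.10875.
6. I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.
7. T. Feder. *Stable Networks and Product Graphs*. PhD thesis, Stanford University, 1990.
8. U. Feige. Relations between average case complexity and approximation complexity. *Proceedings of STOC*, 2002.
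9. D. Gale and L.S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.
10. P. Gemmell and M. Sudan. Highly resilient correctors for polynomials. *Information Processing Letters*, 43(4), 1992.
11. D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM Journal on Computing*, 16(1):111–128, 1987.
12. D. Gusfield and R.W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
13. R.W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 15(3):655–667, 1986.
14. R.W. Irving, P. Leather and D. Gusfield. An efficient algorithm for the "optimal" stable marriage. *Journal of the ACM*, 34(3):532–543, 1987.
15. H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33(6), 2011.
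16. D.S. Johnson and K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8(1), 1983.
17. A.R. Karlin, S. Oveis Gharan and R. Weber. A simply exponential upper bound on the maximum number of stable matchings. *Proceedings of STOC*, 2018.
18. A. Kato. Complexity of the sex-equal stable marriage problem. *Japan Journal of Industrial and Applied Mathematics*, 10:1–19, 1993.
19. S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36(4):1025–1071, 2006.
20. M. Künnemann and D. Marx. Finding small satisfying assignments faster than brute force: a fine-grained perspective into Boolean constraint satisfaction. arXiv:2005.11541.
21. P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph. arXiv:1611.05991, revised version.
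22. E. McDermid and R.W. Irving. Sex-equal stable matchings: complexity and exact algorithms. *Algorithmica*, 68:545–570, 2014.
23. Y. Sheng and Y. Yokoi. Stable matchings with minimum utility gap. arXiv:2607.07160.

## A Algorithm EXT correctness and time complexity proof

**Proof of Theorem 2.** A choice made by the algorithm confines each agent's rank to an interval, which is a single value for the four chosen agents. By (F2), each such condition is either unsatisfiable or amounts to requiring at most one rotation and forbidding at most one.

Let $A$ be the downward closure of the required rotations, and let $A'$ be the complement of the upward closure of the forbidden ones. The class consists of the closed sets $S$ with $A\subseteq S\subseteq A'$. We can therefore test whether it is empty, and otherwise compute $M$ and $M'$, in polynomial time.

If the extreme ranks differ by at least two on both sides, then $(f_U,f_W)$ is constant on the class, and $M$ represents it.

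Otherwise we may suppose, by symmetry, that the men's extreme ranks differ by at most one. Every member of the class then gives each man his partner in $M$ or his partner in $M'$. It therefore arises from $M$ by switching some cycles of $M\mathbin{\triangle}M'$.

Conversely, let $M''$ arise from $M$ by switching any set of these cycles. Every agent has their partner in $M$ or in $M'$, so all the rank conditions hold. Suppose that $(u,w)$ blocks $M''$. The rank of $u$ in $M''$ exceeds his rank in $M$ by at most one, so he likes $w$ at least as much as $M(u)$. The woman $w$ likes $M''(w)$ at least as much as $M(w)$, so she strictly prefers $u$ to $M(w)$. Hence $w\ne M(u)$, and $(u,w)$ blocks $M$, a contradiction. So $M''$ belongs to the class.

The cycles contribute additively to $(c_U,c_W)\in\{0,\dots,m\}^2$. Dynamic programming therefore finds a member of the class for every attainable pair in polynomial time. On a side whose extreme ranks differ by at most one, the cost determines the profile up to order. On any other side, $f$ is constant on the class. Since every stable matching lies in some class, the theorem follows. ∎

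## B Algorithm EXACT correctness and time complexity proof

**Lemma 9.** *Let $Q$ have weights in $\{1,\dots,B\}$, let $J$ be a window, and let*
$$E=\{\omega(S)-t : S\text{ is closed in }Q\}.$$
*Any set returned by WINDOW$(Q,t,J,k)$ is closed and has weight $t$. If $0\in E$ and $|E\cap J|\le k$, then a set is returned.*

**Proof.** The two recursive calls represent the closed sets that contain the chosen element and those that do not. The first assertion follows by induction on $|Q|$.

We prove the second assertion by the same induction. Since $0\in E\cap J$, we have $k\ge1$, and the case $Q=\emptyset$ is immediate. Otherwise $E=E_{\rm free}\cup E_{\rm paid}$, where these are the corresponding sets for the two calls. If $0\in E_{\rm free}$, then the free call succeeds by induction. If not, then
$$0\in E_{\rm paid}\qquad\text{and}\qquad |E_{\rm free}\cap J|\le k-1 .$$

Suppose that $B\in J$. Then $\omega(x)\in J$, so $J-\omega(x)$ is a window. Adding the minimal element $x$ to a closed set that omits it gives a closed set. Hence $E_{\rm paid}+\omega(x)\subseteq E_{\rm free}$, and
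$$|E_{\rm paid}\cap(J-\omega(x))|\le|E_{\rm free}\cap J|\le k-1 .$$

Suppose instead that $B\notin J$. As $J$ has $2B$ elements and contains $0$, it contains $-B$. So $J+\omega(y)$ is a window. Removing the maximal element $y$ from a closed set gives a closed set. Hence $E_{\rm paid}-\omega(y)\subseteq E_{\rm free}$, and
$$|E_{\rm paid}\cap(J+\omega(y))|\le k-1.$$

In both cases the paid call succeeds by induction. ∎

**Proof of Theorem 3.** First delete the elements of weight zero, keeping the induced order. This preserves the attainable weights, and a closed set of the original poset is recovered by taking the downward closure. At most $\Omega$ elements remain. Now run Algorithm EXACT.

A closed set $S$ with $S\cap H=Z$ exists only if ${\downarrow}Z$ and ${\uparrow}(H\setminus Z)$ are disjoint. In that case, such sets are exactly the unions of ${\downarrow}Z$ with a closed set of the remaining poset. That poset has weights at most $B$. The initial budget equals $|J|$, so Lemma 9 shows that every attainable weight is found.

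Each call within one run of WINDOW is identified by a sequence of at most $\Omega$ branches, of which at most $2B$ are paid. There are at most $(\Omega+1)^{2B+1}$ such sequences. Also $|H|\le\Omega/B$. Up to a polynomial factor, the total time is therefore
$$2^{\Omega/B}(\Omega+1)^{2B}=2^{O(\sqrt{\Omega\log\Omega})}.$$
The recursion has depth at most $\Omega$ and at most $\Omega+1$ sets are kept, so the space is polynomial. ∎

**Proof of Theorem 4.** If there is no rotation, return $M_0$. Otherwise apply Theorem 3 to the rotation poset with the weights of Section 4.1, for which $2\le\Omega\le m$. Return the matching whose closed set has weight nearest to $c_W(M_0)-c_U(M_0)$. ∎

## C Proof of the reduction from 3-SAT

We use the following form of the PCP theorem.

**Proposition 10** (Ben-Sasson and Sudan [2], Dinur [6]). *There are a rational constant $\gamma_0\in(0,1)$ and a polynomial-time algorithm that maps a 3-CNF formula with $N$ clauses to a formula $\Phi$ of size $N(\log N)^{O(1)}$ with the following properties. Every clause of $\Phi$ has three distinct variables. If the input is satisfiable, so is $\Phi$. Otherwise every assignment falsifies at least a fraction $\gamma_0$ of the clauses of $\Phi$.*

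**Proof of Theorem 5.** Apply Proposition 10. Let $N_1=N(\log N)^{O(1)}$, with $N_1\ge N$, bound the number of variables of $\Phi$. Put $\eta=\gamma_0/7$ and fix an integer $d>11/\varepsilon$. We may assume that $N$ is large.

**Step 1: encoding assignments.** Let $q$ be the least power of two with
$$q\ge 2d\lceil N_1^{1/d}\rceil+2.$$
Let $\mathbb F$ be the field with $q$ elements, and choose $H\subseteq\mathbb F$ with $|H|=\lceil N_1^{1/d}\rceil$. Put
$$V=\mathbb F^{d+1},\qquad \nu=|V|,\qquad R=3q .$$
Give each variable $i$ its own point $z_i\in H^d\times\{0\}$. Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$.

Let $\alpha$ be a truth assignment. By interpolation, there is a polynomial $p_\alpha$ in the first $d$ coordinates, of degree less than $|H|$ in each, with $p_\alpha(z_i)=\alpha_i$ for all $i$. Define
$$g_\alpha(v)=p_\alpha(v)+v_{d+1},\qquad X_\alpha=\{v\in V:\lambda(g_\alpha(v))=1\}.$$
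Varying the last coordinate shows that $|X_\alpha|=\nu/2$.

A *curve at $z$* is the list of $q-1$ points
$$(z+ty+t^2y')_{t\in\mathbb F\setminus\{0\}},$$
where $y,y'\in V$. It is *random* if $y$ and $y'$ are uniform and independent. Entries of lists are always counted with multiplicity. Curves have two properties.

(a) *The entries of a random curve are uniform and pairwise independent.* For distinct non-zero $t$ and $t'$, the vectors $(t,t^2)$ and $(t',t'^2)$ are linearly independent.

(b) *The number of entries of any curve at $z_i$ that lie in $X_\alpha$ is congruent to $\alpha_i$ modulo 2.* The polynomial $t\mapsto g_\alpha(z_i+ty+t^2y')$ has degree at most $2d|H|\le q-2$, so its values sum to zero over $\mathbb F$. Its value at $0$ is $\alpha_i$. Applying $\lambda$ to the sum proves (b).

**Step 2: a parity test.** A random *test* is generated as follows.

1. Choose a clause of $\Phi$ uniformly.
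2. Choose uniformly one of the seven non-empty subsets of its literals.
3. For each variable $i$ in the subset, choose an independent random curve at $z_i$.

The *list* of the test is the concatenation of these curves, and it has length $r<R$. Let $\beta=1$ if the subset has an even number of negated literals, and $\beta=0$ otherwise. For $X\subseteq V$, let $s$ be the number of entries of the list that lie in $X$. We say that $X$ *passes* if $s\equiv\beta\pmod 2$.

In a satisfied clause, exactly four of the seven subsets contain an odd number of true literals. In a falsified clause, none does. So by (b), if $\alpha$ satisfies $\Phi$, then $X_\alpha$ passes with probability $4/7$.

Now let $X\subseteq V$ be arbitrary. Define a random assignment by setting each variable $i$, independently, to the parity of the number of entries in $X$ of a random curve at $z_i$. The variables of a clause are distinct. Hence the probability that $X$ passes is $4/7$ times the expected fraction of clauses satisfied by this assignment. If $\Phi$ is unsatisfiable, every $X$ therefore passes with probability at most $4/7-4\eta$.

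**Step 3: replacing parity by a convex function.** Define the *score* of $X$ on a test by
$$\psi=\sum_{0\le j<R,\ \ j\not\equiv\beta\ (\mathrm{mod}\ 2)}\max\{s-j,0\}.$$
Summing the arithmetic progression gives $\psi=\lfloor(s+\beta)^2/4\rfloor$. Equivalently,
$$4\psi=(s+\beta)^2-1+\mathbf 1[X\text{ passes}]. \tag{1}$$

Let $p=|X|/\nu$ and condition on the clause and the subset. By (a) and the independence of the curves, all entries of the list are uniform and pairwise independent. Thus
$$\mathbb E\,(s+\beta)^2=r(r-1)p^2+(1+2\beta)rp+\beta^2 .$$
This depends on $X$ only through $p$. Averaging over the clause and the subset, and using (1), gives
$$\mathbb E\,[4\psi]=G(p)+\Pr[X\text{ passes}]. \tag{2}$$
Here $G$ is a quadratic polynomial that does not depend on $X$ and can be computed from $\Phi$. It satisfies $0\le G'\le3R^2$ on $[0,1]$. Also $G(1/2)\ge0$, because $r\ge3$.

**Step 4: sampling.** Draw $T=\nu R^5$ independent tests, and let $\Psi(X)$ be the total score of $X$ on them.

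We have $0\le4\psi\le R^2$. By Hoeffding's inequality, for a fixed $X$, the quantity $4\Psi(X)/T$ differs from (2) by more than $\eta$ with probability at most $2\exp(-2\eta^2\nu R)$. Since $R\to\infty$, with probability $1-o(1)$ this happens for none of the $2^\nu$ sets $X$.

Next fix a point of $V$. Its number of occurrences in the $T$ lists, divided by $R$, is a sum of independent variables in $[0,1]$ with total mean at most $R^5$. By the Chernoff bound, the point occurs more than $6R^6$ times with probability at most $2^{-6R^5}$. As $\nu\le R^{d+1}$, with probability $1-o(1)$ no point occurs so often. If one does, the algorithm outputs a fixed small instance. From now on, assume that both good events hold.

Put
$$\theta=\left\lceil \tfrac T4\left(G(\tfrac12)+\tfrac47-\eta\right)\right\rceil\ge0 .$$
If $\alpha$ satisfies $\Phi$, then
$$\Psi(X_\alpha)\ge\theta. \tag{3}$$

If $\Phi$ is unsatisfiable and $|X|\le\nu(\frac12+R^{-3})$, then for large $N$
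$$\frac{4\Psi(X)}T\le G(\tfrac12)+\frac3R+\frac47-4\eta+\eta<G(\tfrac12)+\frac47-\eta .$$
So in the unsatisfiable case
$$\Psi(X)<\theta\quad\text{whenever}\quad|X|\le\nu(\tfrac12+R^{-3}). \tag{4}$$

**Step 5: the knapsack instance.** We first give each node a size and a *gain*, which may be negative.

- Each $v\in V$ is a *point node*, with size $R^9$ and gain $0$.
- For each sampled test and each index $j$ in the sum defining its score, there is a *threshold node*, with size $1$ and gain $-j$. Let $A\le TR=\nu R^6$ be the number of these nodes.
- For each threshold node and each entry in the list of its test, there is an *entry node*, with size $0$ and gain $1$. Its two predecessors are the threshold node and the point node of that entry.
- There are $A$ isolated *slack nodes*, each with size $1$ and gain $0$.

The profit of a node is its gain plus $R$ times its size, which is positive. Set
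$$k=R^9\nu/2+A,\qquad \tau=\theta+Rk .$$

Suppose that $\alpha$ satisfies $\Phi$. Take the point nodes in $X_\alpha$, the threshold nodes with $j<s$ (where $s$ is computed for $X_\alpha$ on their test), and every entry node whose two predecessors have been taken. Add slack nodes until the size is $k$. This closed set has gain $\Psi(X_\alpha)$, which is at least $\theta$ by (3). Without its entry nodes it would have gain at most $0\le\theta$. Deleting entry nodes one at a time therefore reaches a closed set of size $k$ and gain exactly $\theta$. Its profit is $\tau$, so we have a yes-instance.

Suppose that $\Phi$ is unsatisfiable, and that a closed set $S$ has size at most $k$ and profit at least $\tau$. Then its gain is at least $\theta$. Let $X$ be its set of point nodes. The bound on size gives
$$|X|\le\nu/2+A/R^9\le\nu(\tfrac12+R^{-3}).$$
A threshold node in $S$, together with its entry nodes in $S$, has gain at most $s-j$. Hence the gain of $S$ is at most $\Psi(X)$, which contradicts (4). So we have a no-instance.

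Finally, $R=O(N_1^{1/d})$ and $\nu=O(N_1^{1+1/d})$. The volume is $O(\nu R^{10})=O(N_1^{1+11/d})$. Every node meets at most $6R^7=O(N_1^{7/d})$ arcs. Since $d>11/\varepsilon$, both required bounds follow. ∎

## D Proofs of the lower bounds for SMI

### D.1 Constructing instances with prescribed ranks

A general statistic may react to a single unintended rank. We therefore need to control the rank of every agent, including those used for padding. Fix integers $a\ge1$ and $b\ge a+2$, and an acyclic digraph $D$ with at most $\Delta$ arcs at any node.

**Blocks.** For $1\le r,r'\le b$, a *block of type $(r,r')$* has $2b+1$ couples $(u_i,w_i)$, where $0\le i\le2b$. Their lists begin
$$u_i:\ w_{i+1},\dots,w_{i+r-1},\,w_i \qquad\qquad w_i:\ u_{i+1},\dots,u_{i+r'-1},\,u_i .$$
Subscripts greater than $2b$ are reduced by $2b$. The entries before an agent's own partner are called *fillers*. Couple $0$ supplies no fillers. No two agents use each other as fillers, because two offsets in $\{1,\dots,b-1\}$ cannot sum to $0$ modulo $2b$.

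**The core.** Each node $x$ has $n_x$ couples $(u_{x,i},w_{x,i})$, indexed modulo $n_x$. At least $\max\{2,\Delta\}$ of them are *ordinary*, and any others are *short*.

- The woman $w_{x,i}$ ranks $u_{x,i-1}$ in position $a$ and $u_{x,i}$ in position $b$, where her list ends.
- The man $u_{x,i}$ ranks $w_{x,i}$ in position $a$. His list ends with $w_{x,i+1}$. She is in position $b$ if his couple is ordinary, and in a fixed position $c$ with $a<c<b$ if it is short.
- For each arc from $x$ to $y$, a woman of $x$ and an ordinary man of $y$ rank each other in position $a+1$. No agent is used for two arcs.

**Completing the lists.** Each core couple receives a *private* block, of any type. The empty positions on the couple's two lists are filled with distinct agents of that block having non-zero subscript. These entries are also called fillers. Any number of further blocks may be added.

Finally, each block agent appends a *tail* consisting of everyone who uses them as a filler. If the tail of agent $i$ contains agent $i-1$ of the opposite sex from the same block, that agent comes first. Acceptability is now mutual, and every list has length at most $2b+1$.

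For a set $S$ of nodes, let $M_S$ contain all block couples, the pairs $(u_{x,i},w_{x,i})$ for $x\notin S$, and the pairs $(u_{x,i},w_{x,i+1})$ for $x\in S$.

**Lemma 11.** *The stable matchings of this instance are exactly the matchings $M_S$ with $S$ closed.*

**Proof.** A filler pair does not block $M_S$, because one of its members has the other in their tail. A pair within a node does not block $M_S$, because all men or all women of that node have rank $a$. The pair for an arc from $x$ to $y$ blocks $M_S$ exactly when $y\in S$ and $x\notin S$. So $M_S$ is stable if and only if $S$ is closed.

Let $M$ be any stable matching. It covers every agent, since $M_\emptyset$ does. We claim that no man of a block of type $(r,r')$ is better off in $M$ than in $M_\emptyset$. This is clear if $r=1$, so let $r\ge2$ and use induction on $i$.

If $u_i$ is better off, then by (F3) $w_i$ is matched to a man in her tail. This is impossible for $i=0$, as her tail is empty. For $i\ge1$, the man $u_{i-1}$ ranks $w_i$ first and heads her tail. By induction he is not better off, so he is not her partner. Then $(u_{i-1},w_i)$ blocks $M$, a contradiction. This proves the claim.

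By symmetry, no woman of a block is better off in $M$. By (F3), $M$ contains every block couple, and hence no filler pair.

Next consider the pair for an arc from $x$ to $y$. As $D$ is acyclic, $y\notin{\downarrow}x$. Both members of the pair have rank $a$ in the stable matching $M_{\downarrow x}$, whereas they rank each other in position $a+1$. By (F3), the pair is not in $M$.

The remaining pairs of each node form an even cycle, which has exactly two perfect matchings. So $M=M_S$ for some $S$. ∎

### D.2 Proofs of Theorems 6, 7 and 8

Take a knapsack instance that is either a yes-instance or a no-instance. We may assume that $k\le\sigma(D)$ and $\tau\le\pi(D)$, since otherwise it is not a yes-instance. Define
$$K=\pi(D)+1,\qquad \omega=K\sigma+\pi,\qquad t=Kk+\tau,\qquad \Omega=\omega(D).$$
The weights $\omega(x)$ are positive, $0\le t\le\Omega$, and $\Omega=O(\Sigma^2)$. Since $\pi(S)$ and $\tau$ lie in $[0,K)$, a closed set of weight $t$ exists exactly for yes-instances. Throughout, put $h=(2b+1)\Delta$.

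We use Theorem 5, with a small parameter $\delta$ in place of $\varepsilon$, in two ways.

- **(R1)** A polynomial-time reduction producing $m=O(\Delta\Sigma^2)$ gives $m=O(N^{2+3\delta})$. Under Hypothesis 1, it excludes $2^{O(m^{1/2-\varepsilon})}$ time, because $(2+3\delta)(1/2-\varepsilon)<1$ for small $\delta$.
- **(R2)** A polynomial-time reduction producing $m=O(\Delta\Sigma)$ gives $m=O(N^{1+2\delta})$. In the same way, it excludes $2^{O(m^{1-\varepsilon})}$ time.

**Proof of Theorem 6.** As $f$ is not extremal, there are profiles $P$ and $P'$ with $f(P)<f(P')$ that have the same smallest entry $a$ and the same largest entry $b\ge a+2$.

For rational $p\in[0,1]$, let $g(p)$ be the value of $f$ on a profile in which a fraction $p$ of the entries are $b$ and the rest are $a$. By the three properties of a statistic, $g$ is well defined and non-decreasing. Lower to $a$ all entries of $P$ that are below $b$, and raise to $b$ all entries of $P'$ that are above $a$. This gives rational constants $0<p_0<p_1<1$ with
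$$g(p_0)\le f(P)<f(P')\le g(p_1).$$

Let $C\ge2b+2$ be a fixed common multiple of the denominators of $p_0$ and $p_1$, and put $Z=C\Omega$. By comparing consecutive values, find an integer $j$ with $p_0Z\le j<p_1Z$ such that
$$g(j/Z)<g((j+1)/Z).$$
Then $\Omega\le j\le Z-\Omega$.

Apply the construction with $h\omega(x)$ couples at each node $x$, all ordinary, and with $\Delta(Z-\Omega)$ blocks in total. There are at least $h\Omega$ blocks, so each core couple can have a private one. There are $hZ$ couples altogether.

Choose the block types so that the men have rank $b$ in exactly $\Delta(j-t)$ blocks, and the women have rank $b$ in exactly $\Delta(j+t-\Omega)$ blocks. Both numbers lie between $0$ and $\Delta(Z-\Omega)$. All other block agents have rank $a$.

In $M_S$, the core has $h\omega(S)$ men and $h(\Omega-\omega(S))$ women of rank $b$, and its other agents have rank $a$. Hence
$$f_U(M_S)=g\!\left(\frac{j+(\omega(S)-t)}Z\right),\qquad f_W(M_S)=g\!\left(\frac{j-(\omega(S)-t)}Z\right).$$
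If $\omega(S)=t$, both values equal $g(j/Z)$. Otherwise one is at most $g(j/Z)$ and the other is strictly greater. By Lemma 11, the following three statements are equivalent:

- the knapsack instance is a yes-instance;
- some stable matching has $f_U=f_W$;
- some stable matching has $\max\{f_U,f_W\}\le g(j/Z)$.

The lists have length at most $\ell=2b+1$, and $m=O(\Delta\Sigma^2)$. Part 2 follows from (R1).

For part 1, start from Clique, as in [16]. Given a graph and an integer $k\ge2$, create a node of size $1$ and profit $0$ for each vertex. Create a node of size $0$ and profit $1$ for each edge, with its endpoints as predecessors. Put $\tau=\binom k2$. This is a yes-instance if the graph has a $k$-clique, and a no-instance otherwise. The construction above is deterministic and takes polynomial time, which proves NP-hardness. The equality problem is in NP because values of $f$ can be compared in polynomial time. ∎

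The remaining proofs use a second instance $I(b,c)$, where $1<c<b$ and $a=1$. Each node $x$ has $h(\sigma(x)+\pi(x))$ ordinary couples and $h\pi(x)$ short couples. All private blocks have type $(1,1)$. In $M_S$,

- $h(\sigma(S)+\pi(S))$ men have rank $b$;
- $h\pi(S)$ men have rank $c$;
- $h(\sigma(D)+2\pi(D)-\sigma(S)-2\pi(S))$ women have rank $b$;

and everyone else has rank $1$. We write $\mu=\sigma(S)-k$ and $\kappa=\pi(S)-\tau$.

**Proof of Theorem 7.** Take $a=1$ and $b=3$, so that $h=7\Delta$. We use private blocks of type $(1,1)$ and further blocks of types $(2,1)$ and $(1,2)$. All lists then have length at most 3. A further block changes $c_U-c_W$ by $+7$ or $-7$, according to its type.

For the sex-equal problem, give each node $x$ exactly $h\omega(x)$ couples, all ordinary. Before further blocks are added,
$$c_U(M_S)-c_W(M_S)=4h\omega(S)-2h\Omega.$$
Adding $\Delta|2\Omega-4t|$ blocks of the appropriate type changes this to $4h(\omega(S)-t)$. So some stable matching has $c_U=c_W$ exactly for yes-instances, and (R1) applies.

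For the balanced problem, use $I(3,2)$. There
$$c_U(M_S)=C_U+h(2\mu+3\kappa),\qquad c_W(M_S)=C_W-h(2\mu+4\kappa),$$
where $C_U$ and $C_W$ do not depend on $S$. Their difference is a multiple of $h$ with absolute value $O(\Delta\Sigma)$. Add further blocks until the two constants have a common value $C$.

Now $\max\{c_U(M_S),c_W(M_S)\}\le C$ if and only if
$$2\mu+3\kappa\le0\le2\mu+4\kappa .$$
These inequalities hold when $\mu=\kappa=0$. Conversely, they imply $\kappa\ge0$ and then $\mu\le0$. So some stable matching has both costs at most $C$ exactly for yes-instances. As $m=O(\Delta\Sigma)$, (R2) applies. ∎

**Proof of Theorem 8.** For part 1, let the lists have length at most $\ell$. After multiplication by a positive constant, $\varphi$ takes integer values on $\{1,\dots,\ell\}$. Give each rotation the weight by which it increases the men's sum minus the women's sum. These weights are non-negative integers with total $O(m)$. Theorem 3 finds all attainable differences, and the case of total weight below 2 is trivial.

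For part 2, choose $1<c<b$ such that $\varphi(c)$ and $\varphi(b)$ are non-zero and have an irrational ratio. In $I(b,c)$, the men's sum minus the women's sum in $M_S$ is
$$h\big[\varphi(b)(2\mu+3\kappa)+\varphi(c)\kappa\big]+h\big[\varphi(b)\,e+\varphi(c)\,\tau\big],$$
where $e=2k+3\tau-\sigma(D)-2\pi(D)$.

Cancel the second bracket by adding $\Delta\tau$ blocks of type $(1,c)$ and $\Delta|e|$ further blocks. The latter have type $(1,b)$ if $e\ge0$, and type $(b,1)$ otherwise. By irrationality, the first bracket vanishes if and only if $\mu=\kappa=0$. So equal sums are attainable exactly for yes-instances. The lists have length at most $2b+1$ and $m=O(\Delta\Sigma)$, so (R2) applies. ∎
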